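# One hidden layer suffices for gapped spin chains in a sign-free or generic basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks can imitate the contraction of a matrix product state, and therefore represent the ground states of gapped chains. We prove that a restricted Boltzmann machine (RBM), which has a single hidden layer, already does so at polynomial size. If the Hamiltonian has no sign problem, a real RBM works in the original basis. For any other gapped chain, a complex RBM works after arbitrarily small random single-site rotations. The optimal energy error per site falls at least as a power of the hidden-unit density, uniformly in the system size. The underlying result is that measurement-induced entanglement decays exponentially in both settings. The hypotheses cannot simply be dropped. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, one gapped chain needs unbounded depth in a special basis, and a matrix product state of bounded bond dimension needs unbounded depth in every product basis.

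***Introduction –*** Matrix product states (MPS) come with a guarantee: they approximate the ground state of every gapped chain with polynomially many parameters [1]. Neural quantum states were introduced in the form of the RBM [2], whose accuracy on spin chains improves steadily as hidden units are added. No comparable guarantee has been available for it. Existing constructions cover special tensor networks [3], stabilizer states [4] and perturbative regimes [5], and Ref. [6] studies the general one-dimensional question.

Sharir, Shashua and Carleo [7] obtained a guarantee for *deep* networks by compiling tensor contractions into softplus layers. For a gapped chain of $N$ sites they get polynomial size and depth $O(\ln N+\sqrt{1/\epsilon})$. Yang *et al.* [8] reached depth $O(\ln\ln N)$ for the moduli of the amplitudes, assuming that conditional correlations decay. This leaves open whether the ground states themselves require depth, or only these constructions do.

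We show that one hidden layer is enough, for moduli and phases together, whenever the basis is sign-free or generic. We assume neither translation invariance, frustration-freeness, finite bond dimension nor weak coupling. We also show that the growing depth in Ref. [7] is needed for general MPS, under a standard complexity assumption.

***Preliminaries –*** A *gapped chain* is a nearest-neighbor Hamiltonian $H=\sum_i h_i$ on $N\ge2$ sites of dimension $d$, with $\|h_i\|\le1$, a unique normalized ground state $\Psi$, and gap at least $\Delta>0$. Finite-range interactions, ladders and rings reduce to this case by grouping sites. Accuracy is measured by the fidelity $F(\Psi,\Phi)=|\langle\Psi|\Phi\rangle|^2/\|\Phi\|^2$.

An RBM with $M$ hidden units is
$$
\Phi(s)=e^{\theta_0(s)}\prod_{h=1}^M\left(1+e^{\theta_h(s)}\right),\qquad \theta_h(s)=b_h+\sum_{i,k}W_{h,i,k}\,\mathbb 1[s_i=k].
$$
A *softplus network*, as in Ref. [7], is a feed-forward network with real weights, activation $\mathrm{softplus}(x)=\ln(1+e^x)$, and two linear outputs giving the real and imaginary parts of $\ln\Phi$.

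Call a distribution $\nu$ on $U(d)$ *complete* if the projectors $u^\dagger|k\rangle\langle k|u$, with $u$ in its support, span all $d\times d$ matrices. For qubits one may choose uniformly among the identity and the rotations about $x$ and $y$ by any fixed angle in $(0,\pi/2]$. We consider two settings.

- **(P)** $\Psi(s)\ge0$ for all $s$. This holds whenever $H$ is stoquastic, that is, has non-positive off-diagonal entries.
- **(R)** The gapped chain is arbitrary, and $H$ and $\Psi$ are rotated by $u_1\otimes\cdots\otimes u_N$. The $u_i$ are drawn independently from a fixed complete $\nu$.

Unless stated otherwise, constants depend only on $d$, $\Delta$ and $\nu$.

Let $B$ be an interval, and let $A$ and $C$ be all the sites to its left and right. Measuring each site of $B$ leaves a pure state $\phi$ on $AC$. With $\|\cdot\|$ the operator norm, we define the *measurement-induced entanglement*
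$$
m(B)=\mathbb E\sqrt{1-\|\phi_A\|},\qquad m(\ell)=\max_{|B|=\ell}m(B),
$$
and put $m(\ell)=0$ for $\ell>N$. In setting (R), the $u_i$ count as part of the outcome and are included in the average.

***Main Results –*** Our main result is the counterpart, for one hidden layer, of the MPS approximation theorem.

**Theorem 1.** *Let $\Psi$ be the ground state of a gapped chain in setting (P) or (R). There is a constant $c$ such that, for every $0<\epsilon<1$, some RBM $\Phi$ has the following properties.*

1. *$F(\Psi,\Phi)\ge1-\epsilon$, and there are at most $(N/\epsilon)^c$ hidden units.*
2. *Each hidden unit reads at most $c\ln(N/\epsilon)$ consecutive sites, and all parameters have modulus at most $c\ln(N/\epsilon)$.*
3. *Single-site Metropolis sampling of $|\Phi|^2$ mixes in time $\mathrm{poly}(N/\epsilon)$.*

*In (P) the parameters are real. In (R) the statement holds with probability at least $1-\epsilon$ over the rotations. It also holds for softplus networks with one hidden layer.*

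Item 3 means that the usual Monte Carlo procedure can sample these states efficiently. Numerical work generally reports the energy against the hidden-unit density $M/N$, and for this quantity the dependence on $N$ disappears.

**Corollary 1.** *Let $e(\alpha)$ be the infimum of the excess energy per site over RBMs with at most $\alpha N$ hidden units. There are constants $c,\gamma>0$ such that, for all $N$ and all $\alpha\ge1$, we have $e(\alpha)\le c\,\alpha^{-\gamma}$ in (P) and $\mathbb E\,e(\alpha)\le c\,\alpha^{-\gamma}$ in (R).*

Both statements come from a structural property of gapped chains.

**Theorem 2.** *(a) There are $m_*>0$ and $\ell_*$, depending only on $d$ and $\Delta$, with the following property. In any fixed product basis, and also in setting (R), if $m(\ell_0)\le m_*$ for some $\ell_0\ge\ell_*$, then*
$$
m(\ell)\le e^{-\ell/(4\ell_0)}\qquad\text{for all }\ell\ge\ell_0 .
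$$
*(b) In settings (P) and (R), this hypothesis holds with a constant $\ell_0$.*

The proof is in App. C. For (a), the entanglement that survives across two measured intervals is bounded by roughly the product of what survives across each. The difficulty is that the two halves decouple only approximately. An additive treatment of this error gives decay $e^{-\Omega(\ell/\ln\ell)}$, too slow for polynomial size. We remove the loss by an expansion of $\Psi$ whose terms obey operator inequalities. Part (b) uses a separate argument in each setting.

Theorem 2 implies that $\Psi$ is close to a product of functions of $O(\ln(N/\epsilon))$ neighboring spins. One hidden layer can tabulate such functions (App. D). Part (a) also gives a criterion that applies in any basis.

**Corollary 2.** *Fix a gapped chain and any product basis. Suppose some RBM whose hidden units each read at most $\ell_0\ge\ell_*$ consecutive sites reaches fidelity $1-m_*^2$. Then items 1–3 of Theorem 1 hold in this basis for every $\epsilon$, with $c=O(\ell_0)$.*

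We turn to the limits of shallow networks. Below, $\mathsf{TC}^0$ and $\mathsf{NC}^1$ are the non-uniform classes of polynomial-size circuits with, respectively, threshold gates and bounded depth, and binary gates and logarithmic depth. They are widely conjectured to differ.

**Theorem 3.** *There is a family of gapped chains whose ground states $\Xi$ are MPS of bond dimension 3, such that (i) and (ii) hold in the computational basis.*

*(i) For some constant $\epsilon_0>0$, suppose a complex RBM satisfies $\big|\ln|\Phi|-\ln|\Xi|\big|\le\epsilon_0$ wherever $\Xi\ne0$. If it has $M$ hidden units and parameters of modulus at most $W$, then $M+W\ge2^{\Omega(N)}$.*

*(ii) Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no family of softplus networks of bounded depth, polynomial size and parameters of modulus at most $2^{\mathrm{poly}(N)}$ reaches fidelity $1/N$.*

*(iii) There is also a family of qubit MPS of bounded bond dimension for which (ii) holds in every product basis.*

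Part (i) is unconditional and uses the log-amplitude error of Ref. [7]. The results for fidelity approximation at polynomial size are summarized below.

| State | Basis | Hidden layers needed |
|---|---|---|
| Any gapped chain with $\Psi\ge0$ | original | one |
| Any gapped chain | randomly rotated | one |
| Worst gapped chain | worst | unbounded, unless $\mathsf{TC}^0=\mathsf{NC}^1$ |
| Worst MPS of bounded bond dimension | best | unbounded, unless $\mathsf{TC}^0=\mathsf{NC}^1$ |

***Discussion –*** Low entanglement makes a chain representable by a deep network. A shallow local network needs more: fixing a short stretch of spins must decouple its two sides. The gap provides this in a sign-free or generic basis. A gapped chain that requires depth therefore does so through a fine-tuned choice of basis, and a small random rotation removes the requirement.

The exponents obtained here are far from practical, and they deteriorate as the gap or the rotation angle shrinks. We also prove nothing about training. For the models covered by Theorem 1, however, a superpolynomial cost of RBM calculations cannot be attributed to a lack of expressive power. Optimal exponents and critical chains are natural next questions.

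## Appendix A: Background on Gapped Chains

Write $\rho_X$ for the reduced state of $\Psi$ on $X$. We use two known facts, with constants depending only on $d$ and $\Delta$.

- **Area law** [1, 9]. The entanglement entropy across every cut is at most $S$. The squared Schmidt coefficients beyond the $D$ largest sum to at most $K_0D^{-\gamma_0}$, with $\gamma_0>0$.
- **Clustering** [10, Theorem 4.1]. Let $A$ be an initial segment and $C$ a final segment, with $r$ sites between them. Connected correlations of norm-one operators on $A$ and $C$ are at most $K_1e^{-r/\xi_1}$.

They have the following known consequence (compare Ref. [11]).

**Claim 1.** *There are constants $K,\xi$ such that, for $A$ and $C$ as above,*
$$
\|\rho_{AC}-\rho_A\otimes\rho_C\|_1\le\mu(r):=Ke^{-r/\xi}.
$$

*Proof.* Compress both states to the tensor product of the spans of the top $D$ eigenvectors of $\rho_A$ and $\rho_C$. Each changes by at most $2\sqrt{2K_0D^{-\gamma_0}}$ in trace norm. The compressed difference has at most $D^4$ entries, each a connected correlation of two matrix units. Take $D=\lceil e^{r/(8\xi_1)}\rceil$. ∎

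We also use that **$m(B)$ does not increase when $B$ is enlarged**. Extending $B$ to the right decomposes $\phi_A$ into an average of conditional states, and $\sqrt{1-\|\cdot\|}$ is concave. Extension to the left is symmetric, since $\|\phi_A\|=\|\phi_C\|$.

In setting (R), a single-site outcome is $t=(u,k)$, with $|t\rangle=u^\dagger|k\rangle$, and $\sum_t$ means $\int d\nu\sum_k$. Thus $\sum_t|t\rangle\langle t|=1$ in every setting.

## Appendix B: Related Works on Conditional Correlations and Shallow Networks

The closest precursor of Theorem 2 in setting (P) is Hastings [12]. He proved decay of post-measurement entanglement, and a coherent Gibbs form, for non-negative chains with *zero* correlation length. Lin *et al.* [13] developed this entanglement as a probe of sign structure. Yang *et al.* [8] proved decay of conditional correlations for random shallow circuits and rotated cluster states. They observed it numerically in gapped stoquastic models.

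The closest precursor in setting (R) is Ref. [14], which shows that measurement distributions of generic MPS are quasi-locally Gibbsian. It builds on the theory of quantum trajectories, from which we borrow the purity martingale [15] and the use of antisymmetric squares [16]. Those arguments rely on an exact finite-dimensional matrix product, which a general gapped ground state does not have.

Paul *et al.* [17] characterize RBMs of bounded connectivity through the Walsh spectrum of $\ln\Psi$. That is a condition on the state, whereas we start from the spectral gap. Gao and Duan [18] gave conditional RBM lower bounds in two dimensions.

Several other tools are borrowed. The splitting step in App. C.2 is a version of a smoothing lemma of Datta and Renner [19]. Using one hidden unit per configuration follows Refs. [20, 21]. Theorem 3(i) combines the correlation method, used for real RBMs in Ref. [22], with the quasirandomness of groups [23]. Parts (ii) and (iii) use Barrington's theorem [24] and Kilian's randomization [25].

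## Appendix C: Proof of Theorem 2

### 1. Proof Sketch

We expand $\Psi$ around a cut into terms of growing radius. Outside its radius, each term is dominated by an exponentially small multiple of a product state. This gives a quadratic recursion for $m$, which proves (a).

For (b) it then suffices to show that $m(\ell)\to0$ uniformly, at any rate. For non-negative states we compare $\Psi$ with the square root of a Markov chain. For random bases we find a window whose measurement reveals almost nothing about $A$, and deduce that $A$ is already almost pure.

### 2. Expansion Around a Cut

Fix the cut after site $z$. Let $A_r$ be the sites $\le z-r$, let $C_r$ be the sites $>z+r$, and let $Z_r$ be the rest. Put $\sigma_r=\rho_{A_r}\otimes\rho_{C_r}$. For a vector $v$ on the chain, define
$$
\|v\|_{(r)}=\inf\{L\ge0:\ \mathrm{tr}_{Z_r}|v\rangle\langle v|\le L^2\sigma_r\}\in[0,\infty].
$$
This quantity is at least $\|v\|$ and does not increase with $r$. It obeys the triangle inequality, because $|v+v'\rangle\langle v+v'|\le(1+x)|v\rangle\langle v|+(1+1/x)|v'\rangle\langle v'|$ for all $x>0$.

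**Claim 2.** *There are constants $r_0,K',\beta>0$ and vectors $\psi_0,\psi_1,\dots$ such that, with $r_k=2^kr_0$ and $v_k=\Psi-\psi_0-\dots-\psi_k$,*
$$
\|\psi_k\|_{(r_k)}\le K'e^{-\beta r_k},\qquad \|v_k\|\le K'e^{-\beta r_k},\qquad \sum_k\|\psi_k\|_{(r_k)}\le2 .
$$

*Proof.* We begin with two observations.

*Splitting.* If $\big\|\mathrm{tr}_{Z_r}|v\rangle\langle v|-\|v\|^2\sigma_r\big\|_1\le\delta$, then $v=v'+v''$ with $\|v'\|_{(r)}\le\|v\|$ and $\|v''\|\le\sqrt\delta$.

To see this, view $v$ as a matrix $V$ with $VV^\dagger=\mathrm{tr}_{Z_r}|v\rangle\langle v|$. Then $VV^\dagger\le X+Y$, where $X=\|v\|^2\sigma_r$, $Y\ge0$ and $\mathrm{tr}\,Y\le\delta$. Set $V'=X(X+Y)^{-1}V$ and $V''=Y(X+Y)^{-1}V$, inverting on the support. Then $V'V'^\dagger\le X(X+Y)^{-1}X\le X$, and likewise $V''V''^\dagger\le Y$.

*Decoupling.* If $\|v\|_{(r)}\le L$, then
$$
\big\|\mathrm{tr}_{Z_{2r}}|v\rangle\langle v|-\|v\|^2\sigma_{2r}\big\|_1\le2L^2\mu(r).
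$$
Indeed, $\Psi\otimes\Psi$ purifies $\sigma_r$, with $A_r$ taken from the first copy and $C_r$ from the second. Let $R$ be all the remaining sites of the two copies. The assumed domination gives an operator $0\le E\le1$ on $R$ with
$$
\mathrm{tr}_{Z_r}|v\rangle\langle v|=L^2\,\mathrm{tr}_R\big[E\,|\Psi\rangle\langle\Psi|^{\otimes2}\big].
$$
By Claim 1 in each copy, the state on $A_{2r}C_{2r}R$ is within $2\mu(r)$ of $\sigma_{2r}\otimes\rho_R$. The bound follows because $L^2\,\mathrm{tr}(E\rho_R)=\|v\|^2$.

*Induction.* Put $\eta_k=\sqrt{\mu(2^kr_0)}$ for $k\ge-1$, and choose the integer $r_0$ so that $7\sum_{k\ge-1}\eta_k\le1$. By Claim 1 and splitting, for each $k\ge0$ we can write $\Psi=y_k+e_k$ with $\|y_k\|_{(r_k)}\le1$ and $\|e_k\|\le\eta_k$. Take $\psi_0=y_0$. We maintain the bounds
$$
\|v_k\|\le6\eta_{k-1}\quad(k\ge0),\qquad\|\psi_k\|_{(r_k)}\le7\eta_{k-2}\quad(k\ge1).
$$
Given $\psi_0,\dots,\psi_k$, let $v=v_k-e_k=y_k-\sum_{i\le k}\psi_i$. The first expression gives $\|v\|\le7\eta_{k-1}$, and the second gives $\|v\|_{(r_k)}\le3$.

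Decoupling followed by splitting yields $v=\psi_{k+1}+v''$, with $\|\psi_{k+1}\|_{(r_{k+1})}\le7\eta_{k-1}$ and $\|v''\|\le\sqrt{18}\,\eta_k$. Hence $v_{k+1}=e_k+v''$ has norm at most $6\eta_k$. The claim follows with $\beta=1/(8\xi)$. ∎

### 3. Proof of Part (a)

Let $B$ consist of the $2\ell$ sites centered on the cut. For an outcome $t$ on $B$, write $v_t=\langle t|v\rangle$, a vector on $AC$. Let $\Pi_A$ and $\Pi_C$ be the antisymmetric projectors on two copies of $A$ and of $C$. Define
$$
\omega(v,v')=\sum_t\|\Pi_A\Pi_C\,(v_t\otimes v'_t)\| .
$$
This is a seminorm in each argument, and $\omega(v,v')\le\|v\|\|v'\|$. For a unit vector $\phi$ on $AC$,
$$
\|\Pi_A\Pi_C(\phi\otimes\phi)\|^2=\tfrac12(1-\mathrm{tr}\,\phi_A^2)\ge\tfrac12(1-\|\phi_A\|).
$$
Therefore $m(B)\le\sqrt2\,\omega(\Psi,\Psi)$.

**Claim 3.** *For $r<\ell$, we have $\omega(v,v')\le4\,m(\ell-r)^2\,\|v\|_{(r)}\|v'\|_{(r)}$ whenever both norms are finite.*

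*Proof.* Scale both norms to 1. Write $B=B_1Z_rB_2$ and $t=(t_1,t_0,t_2)$. Let $p(t_1)$ and $\tau_A$ be the outcome probability and the conditional state of $A$ when only $B_1$ is measured in $\Psi$. Define $p(t_2)$ and $\tau_C$ similarly. Then
$$
\sum_{t_0}|v_t\rangle\langle v_t|\le p(t_1)p(t_2)\,\tau_A\otimes\tau_C, \tag{C1}
$$
and the same holds for $v'$.

Let $Q$ and $Q'$ project onto the orthogonal complements of a top eigenvector of $\tau_A$ and of $\tau_C$. Since $1-Q$ has rank one, $\Pi_A=\Pi_A[Q\otimes1+(1-Q)\otimes Q]$, and similarly for $\Pi_C$. The summand of $\omega$ is thus at most
$$
\|QQ'v_t\|\|v_t'\|+\|Qv_t\|\|Q'v_t'\|+\|Q'v_t\|\|Qv_t'\|+\|v_t\|\|QQ'v_t'\|.
$$
By Cauchy–Schwarz and (C1), the sum over $t_0$ of each of these four terms is at most
$$
p(t_1)p(t_2)\sqrt{1-\|\tau_A\|}\sqrt{1-\|\tau_C\|}.
$$
Summing over $t_1$ and $t_2$ gives $4m(B_1)m(B_2)$. ∎

Now let $\ell\ge2r_0$, and take the largest $k$ with $r_k\le\ell/2$, so that $r_k>\ell/4$. Since $\|\Psi-v_k\|\le2$,
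$$
\omega(\Psi,\Psi)\le\sum_{i,j\le k}\omega(\psi_i,\psi_j)+3\|v_k\|.
$$
Apply Claim 3 to each pair at radius $r_{\max(i,j)}$, and use Claim 2. For a constant $K''$ this gives
$$
m(2\ell)\le K''\Big[\sum_{j:\,r_j\le\ell/2}e^{-\beta r_j}\,m(\ell-r_j)^2+e^{-\beta\ell/4}\Big]. \tag{C2}
$$

Put $\Sigma=\sum_je^{-\beta r_j/2}$. Choose $m_*\le1/e$ with $K''e^2\Sigma\,m_*\le1/2$. Then choose $\ell_*\ge\max(r_0,4/\beta)$ with $K''e^{-\beta\ell_*/4}\le m_*/2$.

Suppose $m(\ell_0)\le m_*$ with $\ell_0\ge\ell_*$, and set $a=1/(4\ell_0)\le\beta/16$. We show by induction that $m(n)\le m_*e^{1-an}$ for all $n\ge\ell_0$. Monotonicity gives this for $n\le4\ell_0$. For larger $n$ take $\ell=\lfloor n/2\rfloor\ge2\ell_0$. Every length $\ell-r_j$ in (C2) lies in $[\ell_0,n)$, so
$$
m(n)\le m(2\ell)\le K''e^{-2a\ell}\big[e^2m_*^2\Sigma+e^{-\beta\ell/8}\big]\le m_*e^{-2a\ell}\le m_*e^{1-an}.
$$
Since $m_*\le1/e$, part (a) follows. ∎

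### 4. Non-negative Case

Assume (P), and let $p=\Psi^2$. For sites $x<y$, define the classical conditional mutual information
$$
J(x,y)=I(s_x:s_y\mid s_{x+1},\dots,s_{y-1})\ge0.
$$
For consecutive intervals $X,Y,Z$, the chain rule gives $I(X:Z|Y)=\sum_{x\in X,\,y\in Z}J(x,y)$. By the Holevo bound, the mutual information of $p$ across any cut is at most $S$. Summing over the cuts inside an interval $B$ gives
$$
\sum_{x<y\text{ in }B}(y-x)J(x,y)\le S|B|. \tag{C3}
$$

*Step 1: a nearly Markov subinterval.* Fix integers $k,w,T$, put $n=4k$, and let $B$ be any interval of length $wn^T$. The ranges $(R,nR]$ with $R=w,wn,\dots,wn^{T-1}$ are disjoint. By (C3), for one such $R$ the pairs with $R<y-x\le nR$ have total $J$ at most $S|B|/(TR)$.

Partition $B$ into intervals of length $nR$. In one of them, say $X$, the pairs at distance greater than $R$ have total $J$ at most $Sn/T$. Divide $X$ into blocks $X_1,\dots,X_n$ of length $R$, and let $q=p(X_1)\prod_jp(X_{j+1}|X_j)$. Then
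$$
\|\sqrt{p_X}-\sqrt q\|^2\le D(p_X\|q)=\sum_jI(X_1\cdots X_{j-1}:X_{j+1}|X_j)\le Sn/T.
$$

*Step 2: positivity gives a constant overlap.* Since $\Psi\ge0$, we have $0\le\rho_X(s,s')\le\sqrt{p_X(s)p_X(s')}$. The entropy of $\rho_X$ is at most $2S$. Hence
$$
\langle\sqrt{p_X}|\rho_X|\sqrt{p_X}\rangle\ge\mathrm{tr}\,\rho_X^2\ge e^{-2S}.
$$
Choose $T\ge16Sne^{4S}$. Step 1 then gives $\langle\sqrt q|\rho_X|\sqrt q\rangle\ge e^{-2S}/2$.

*Step 3: amplifying the overlap.* For $j=2,6,\dots,4k-2$, define the projector
$$
G_j=\sum_y|y\rangle\langle y|_{X_{j-1}X_{j+1}}\otimes\big|\sqrt{q(\cdot|y)}\big\rangle\big\langle\sqrt{q(\cdot|y)}\big|_{X_j},
$$
using any unit vector when $q(y)=0$. Since $q$ is Markov, $\sqrt q$ lies in the kernel of $O=\frac1k\sum_j(1-G_j)$.

Let $g$ be the mean of $O$ in $\Psi$. The supports of the $G_j$ are separated by at least $w$ sites, so by Claim 1 the variance of $O$ is at most $1/k+\mu(w)$. By Step 2, a measurement of $O$ returns zero with probability at least $e^{-2S}/2$. Chebyshev's inequality gives
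$$
g^2\le2e^{2S}\big(1/k+\mu(w)\big).
$$
Fix $j$ with $\langle\Psi|G_j|\Psi\rangle\ge1-g$.

*Step 4: from purity to decoupling.* Let $A'$ and $C'$ be the sites to the left and right of $X_{j-1}X_jX_{j+1}$. Measure $X_{j-1}$ and $X_{j+1}$, with outcomes $y_1$ and $y_2$. The remaining pure state $\phi$ satisfies
$$
\mathbb E\|\phi_{A'C'}\|=\mathbb E\|\phi_{X_j}\|\ge1-g.
$$
Let $\tau_{A'}$ be the state of $A'$ given $y_1$ alone, and $\tau_{C'}$ the state of $C'$ given $y_2$ alone. Claim 1 across $X_j$ implies
$$
\sum_{y_1,y_2}\big\|p(y_1,y_2)\phi_{A'C'}-p(y_1)p(y_2)\,\tau_{A'}\otimes\tau_{C'}\big\|_1\le\mu(w).
$$
Thus $1-g\le\mathbb E\|\tau_{A'}\|+\mu(w)$, and so
$$
m(B)^2\le m(X_{j-1})^2\le g+\mu(w).
$$
For large enough constants $k$ and $w\ge\ell_*$, this is at most $m_*^2$. Part (b) follows in setting (P), with $\ell_0=wn^T$. ∎

### 5. Complex Case

Assume (R). By completeness, the map $\mathcal F(X)=\sum_t\langle t|X|t\rangle\,|t\rangle\langle t|$ is invertible. Setting $D_t=\mathcal F^{-1}(|t\rangle\langle t|)$ gives $X=\sum_t\langle t|X|t\rangle D_t$, with Hilbert–Schmidt norms $\|D_t\|_2$ at most a constant $\kappa$. Tensor products give the same formula on $w$ sites, with bound $\kappa^w$.

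Let $B$ consist of windows $Y_1,\dots,Y_T$ of $w$ sites each, measured from left to right. The conditional states $\tau_0,\dots,\tau_T$ of $A$ form a martingale, so
$$
\sum_{k<T}\mathbb E\|\tau_{k+1}-\tau_k\|_2^2=\mathbb E\,\mathrm{tr}\,\tau_T^2-\mathrm{tr}\,\tau_0^2\le1.
$$
Choose $k<T$ with $\mathbb E\|\tau_{k+1}-\tau_k\|_2\le T^{-1/2}$. Put $Y=Y_{k+1}$, and let $C'$ be everything to its right. Let $\phi$ be the pure state on $AYC'$ after the first $k$ windows have been measured. Define
$$
\eta_1=\|\phi_{AY}-\phi_A\otimes\phi_Y\|_2,\qquad\eta_2=\|\phi_{AC'}-\phi_A\otimes\rho_{C'}\|_1.
$$
If $p(t)$ is the conditional law of the outcome on $Y$, then
$$
\phi_{AY}-\phi_A\otimes\phi_Y=\sum_tp(t)\,(\tau_{k+1}-\tau_k)\otimes D_t.
$$
Hence $\mathbb E\eta_1\le\kappa^wT^{-1/2}$. Claim 1 across $Y$ gives $\mathbb E\eta_2\le\mu(w)$.

Let $\lambda=\|\rho_{C'}\|\ge e^{-S}$. Complementary marginals of a pure state have equal norms, so
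$$
\lambda-\eta_2\le\|\phi_{C'}\|=\|\phi_{AY}\|\le\|\phi_Y\|+\eta_1=\|\phi_{AC'}\|+\eta_1\le\lambda\|\phi_A\|+\eta_1+\eta_2.
$$
Therefore
$$
m(B)^2\le\mathbb E(1-\|\phi_A\|)\le e^S\big(\kappa^wT^{-1/2}+2\mu(w)\big).
$$
Choosing first $w\ge\ell_*$ and then $T$ large makes this at most $m_*^2$. This completes the proof of Theorem 2. ∎

## Appendix D: Proofs of Theorem 1 and Its Corollaries

### 1. A Product of Local Factors

Divide the chain into blocks $B_1,\dots,B_n$ of length $\ell$, the last possibly shorter. In setting (R), fix the rotations. For each configuration $b$ of $B_j$, let $|L_j(b)\rangle$ be a unit top eigenvector of the conditional state to the left of $B_j$. If $b$ has probability zero, use a basis vector. In setting (P), choose these vectors non-negative, by the Perron–Frobenius theorem. Put
$$
P_j=\sum_b|L_j(b)\rangle\langle L_j(b)|\otimes|b\rangle\langle b|,\qquad\delta_j=\|(1-P_j)\Psi\|.
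$$
Then $\delta_j^2$ is the average of $1-\|\phi_A\|$ over the outcomes on $B_j$. So $\delta_n=0$ and $\mathbb E\delta_j\le\sqrt{m(\ell)}$, where $\mathbb E$ now averages over the rotations, if any.

For $i\le j$, telescoping shows that $P_i\cdots P_j\Psi$ is within $\delta_i+\dots+\delta_j$ of $\Psi$. Its amplitudes are
$$
\langle s_{\rm left}|L_i(b_i)\rangle\ \prod_{k=i}^{j-1}f_k(b_k,b_{k+1})\ \langle L_j(b_j),b_j,s_{\rm right}|\Psi\rangle, \tag{D1}
$$
where $f_k(b,b')=\langle L_k(b),b|L_{k+1}(b')\rangle$.

Take $i=1$ and $j=n$, and call the last factor $f_n(b_n)$. By Theorem 2, some $\ell=O(\ln(N/\epsilon))$ satisfies $N\sqrt{m(\ell)}\le\epsilon^2/2$. Then $\prod_kf_k$ is within $\epsilon/2$ of $\Psi$. In (P) this holds surely. In (R) it holds with probability at least $1-\epsilon$, by Markov's inequality.

Define $[f]=\max_{b'}(\sum_b|f(b,b')|^2)^{1/2}$. Bessel's inequality gives $[f_k]\le1$. Summing over $b_1,b_2,\dots$ in order shows that any product of such functions has norm at most the product of their brackets. Put $q=d^\ell$. By multilinearity, changing every entry of every factor by at most $\eta'$ changes the vector by at most $(1+q\eta')^n-1$.

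### 2. Realizing the Factors

Put $\eta=\epsilon/(20Nq)$ and $e^{-\Lambda}=\eta^2/(2q^2)$. Consider one factor $f$, which has at most $q^2$ arguments $y$. Let $\tilde f=f$ where $|f|\ge2\eta$, and $\tilde f=\eta$ elsewhere. With $\mathrm{dist}$ the Hamming distance on the sites read by $f$, define
$$
\hat f(s)=\eta\prod_{y:\,|f(y)|\ge2\eta}\Big[1+\Big(\frac{f(y)}\eta-1\Big)e^{-\Lambda\,\mathrm{dist}(s,y)}\Big].
$$
Each term of the product is a hidden unit with weights in $\{0,-\Lambda\}$ and bias $\ln(f(y)/\eta-1)$. The bias has modulus at most $\ln(2/\eta)+\pi$, and it is real when $f\ge0$.

The deviations from 1 of the terms with $y\ne s$ sum to at most $2q^2e^{-\Lambda}/\eta=\eta$. Hence $|\hat f/\tilde f-1|\le2\eta$, and
$$
|\hat f-f|\le5\eta,\qquad\eta/2\le|\hat f|\le2. \tag{D2}
$$
It follows that $\prod_k\hat f_k$ is within $\epsilon/2+(1+5q\eta)^n-1\le\epsilon$ of $\Psi$. Dropping the overall constant $\eta^n$ leaves an RBM with at most $Nq^2$ hidden units. This proves items 1 and 2.

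For a softplus network, use instead
$$
\ln\hat f(s)=\sum_y\frac{\ln\tilde f(y)}{\ln2}\,\mathrm{softplus}\big(-\Lambda\,\mathrm{dist}(s,y)\big).
$$
The terms with $y\ne s$ total at most $\eta$ in modulus, so (D2) holds again.

### 3. Sampling

Let $\pi\propto|\Phi|^2$, and propose a uniformly random site and value at each step. By (D2), each $|\hat f_k|^2$ varies by a factor of at most $\Gamma=16/\eta^2$. Each site belongs to at most two factors, so every proposal is accepted with probability at least $\Gamma^{-2}$.

Connect $s$ to $s'$ by updating sites from left to right. A given transition at site $i$ starts from $x=(s'_{<i},s_{\ge i})$. Together with this transition, the configuration $\bar x=(s_{<i},s'_{\ge i})$ determines the pair $(s,s')$. At most two factors straddle the cut, so $\pi(s)\pi(s')\le\Gamma^4\pi(x)\pi(\bar x)$.

The congestion is therefore at most $Nd\,\Gamma^6$. The relaxation time is at most the congestion times the maximal path length [26], hence at most $N^2d\,\Gamma^6$. The holding probability is at least $1/d$, and $\ln(1/\pi_{\min})\le N\ln(d\Gamma)$. Item 3 follows. ∎

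### 4. Proof of Corollary 1

Group the blocks into pieces of $g$ consecutive blocks, the last possibly shorter. For a piece $X=B_i\cdots B_j$, let $H_X$ be the sum of the terms inside it, and put $\delta_X=\delta_i+\dots+\delta_j$.

If $\delta_X<1$, the normalized vector (D1) has $\langle H_X\rangle\le\langle\Psi|H_X|\Psi\rangle+2g\ell\delta_X$. Its reduced state on $X$ is a mixture, indexed by $(s_{\rm left},s_{\rm right})$, of products of functions of adjacent blocks. One state in this mixture obeys the same energy bound. If $\delta_X\ge1$, any basis state obeys it.

Take the tensor product of these states over the pieces. Each bond between pieces adds at most 2 to the excess energy. The expected excess per site is thus at most $2/g+2g\sqrt{m(\ell)}$. For $\ell\ge\ell_0$ and $g=\lceil e^{\ell/(16\ell_0)}\rceil$, this is at most $6e^{-\ell/(16\ell_0)}$.

Letting $\eta\to0$ in Sec. D.2 shows that this state is a limit of RBMs with at most $Nd^{2\ell}$ hidden units. Take $\ell=\lfloor\ln\alpha/(2\ln d)\rfloor$. If this is below $\ell_0$, use $e(\alpha)\le2$. ∎

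### 5. Proof of Corollary 2

Fixing the spins on an interval $B$ of length $\ell_0$ makes the given RBM a product across $A$ and $C$. The squared distance from $\Psi$ to the set of all vectors with this property is $\mathbb E(1-\|\phi_A\|)$. Hence $m(B)^2\le1-F\le m_*^2$. Now apply Theorem 2(a) and Secs. D.1–D.3. ∎

## Appendix E: Proof of Theorem 3

### 1. The State

Let $G=A_5$, of order 60, and let $U:G\to SO(3)$ be its irreducible icosahedral representation. Choose the first basis vector generically, so that $U(g)_{11}\ne0$ for all $g$. For $a,c\in\{1,2,3\}$, define
$$
\Xi(a,g_1,\dots,g_n,c)=\frac{U(g_1\cdots g_n)_{ac}}{\sqrt{3\cdot60^n}}.
$$
By Schur orthogonality, $|a,c\rangle\mapsto20^{-1/2}\sum_gU(g)_{ac}|g\rangle$ is an isometry. Applying it at each interior site of a chain of maximally entangled qutrit pairs gives $\Xi$. Embed the two end qutrits in $\mathbb C^{60}$ as well.

Let $1-h_i$ project onto the states in which sites $i$ and $i+1$ lie in the ranges of their isometries and their shared pair is in that maximally entangled state. These projectors commute, and $\Xi$ is the only state fixed by all of them. So $\sum_ih_i$ is a gapped chain with $N=n+2$ and $\Delta=1$.

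### 2. Proof of Part (i)

We may assume $M,W\ge1$. Fix $a=c=1$, take the $g_i$ uniform, and write $y=g_1\cdots g_n$. Let $f(y)$ be $\ln|U(y)_{11}|$ minus its mean. It is not identically zero, because $U(e)_{11}=1$ while $\mathbb E\,U(y)_{11}^2=1/3$. For small $\epsilon_0$, the hypothesis gives
$$
\mathbb E[f(y)\ln|\Phi|]\ge\tfrac12\mathbb Ef^2>0. \tag{E1}
$$

Let $z_i:G\to\mathbb C$ have modulus one. Every nontrivial irreducible representation $\varrho$ of $G$ has dimension at least 3, so Parseval's identity gives $\|\mathbb E[z_i(g)\varrho(g)]\|\le3^{-1/2}$. Expanding $f$ in matrix entries of such representations yields
$$
\Big|\mathbb E\Big[f(y)\prod_iz_i(g_i)\Big]\Big|=O(3^{-n/2}).
$$
A plane wave on $\mathbb C=\mathbb R^2$, evaluated at $\theta_h$, is such a product. So for any $u:\mathbb R^2\to\mathbb R$ with integrable Fourier transform, the correlation of $u(\theta_h)$ with $f$ is $O(3^{-n/2}\|\hat u\|_1)$.

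It remains to find such a $u$ that agrees with $\ln|1+e^z|$ on the values taken by $\theta_h$. These values satisfy $|z|\le\Theta=(N+1)W$. Every factor of $\Phi$ has modulus at most $2e^\Theta$, while $|\Phi|\ge e^{-O(N)}$. So the values stay at distance at least $e^{-L}$ from the zeros $\zeta_k=(2k+1)\pi i$, for some $L=O(M\Theta)$.

Let $b$ be a smooth radial function, supported in the unit disk and equal to 1 near the origin. The function $j(z)=\int_0^\infty b(e^tz)\,dt$ equals a constant minus $\ln|z|$ near the origin. Hence
$$
\ln|1+e^z|+\sum_kj(z-\zeta_k)
$$
is smooth, with bounded derivatives of each positive order. After a smooth cutoff outside radius $\Theta$, its Fourier transform has $L^1$ norm $\mathrm{poly}(\Theta)$.

Only $O(\Theta)$ of the added terms matter. On the values taken by $\theta_h$, their integrals may be stopped at $t=L$, which gives Fourier $L^1$ norm at most $L\|\hat b\|_1$ each. A smooth cutoff also handles $\mathrm{Re}\,\theta_0$.

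The left side of (E1) is therefore at most $\mathrm{poly}(N,M,W)\,3^{-n/2}$, which proves (i). ∎

### 3. Proof of Part (ii)

We prove a slightly more general statement, which is needed for (iii). Let $x$ range over $\mathcal X=\{1,2,3\}\times G^n\times\{1,2,3\}$. At position $i$, encode the symbol $x_i$ by a unit vector $\varphi_{i,x_i}$ in a space with $\mathrm{poly}(n)$ basis states. Assume that different symbols have disjoint supports, and that nonzero entries have modulus at least $2^{-n}$. Put
$$
\tilde\Xi=\sum_x\Xi(x)\bigotimes_i\varphi_{i,x_i}.
$$
Part (ii) is the case of basis vectors. Suppose a network as in (ii) gives a state $\Phi$, which we normalize, with $|\langle\tilde\Xi|\Phi\rangle|\ge\delta=1/\mathrm{poly}(n)$. We show that $\mathsf{NC}^1\subseteq\mathsf{TC}^0$.

*A statistic that depends on the product.* Sample $x$ uniformly and then $t_i\sim|\varphi_{i,x_i}|^2$. Define
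$$
R=\frac{\sqrt{|\mathcal X|}\,\Phi(t)}{\prod_i\varphi_{i,x_i}(t_i)}.
$$
Disjointness of the supports gives $\mathbb E|R|^2\le1$. Moreover $\langle\tilde\Xi|\Phi\rangle=\sqrt3\,\mathbb E[U(y)_{ac}R]$.

Let $R'$ be $R$ with its modulus capped at $4/\delta$. Then $\mathbb E|R-R'|\le\delta/4$, so $|\mathbb E[U(y)_{ac}R']|\ge\delta/4$. Fix $a$ and $c$ for which this bound holds conditionally, and let $h(y)=\mathbb E[R'|a,c,y]$.

Since $\mathbb E_yU(y)=0$, some value $h(y)$ differs from $h(e)$ by at least $\delta/4$. The 5-cycles generate $G$. Hence there are $y_0\in G$ and a 5-cycle $\sigma$ with
$$
|h(y_0\sigma)-h(y_0)|\ge\delta/240.
$$

*The reduction.* Fix a language in $\mathsf{NC}^1$. By Barrington's theorem [24], its inputs map to words over $G$ of polynomial length, each letter depending on one input bit. The product is $\sigma$ on accepted inputs and $e$ otherwise.

Prepend $y_0$ and pad the word to length $n$. Replace $g_i$ by $r_{i-1}^{-1}g_ir_i$, where $r_0=r_n=e$ and the other $r_i$ are uniform. The result is uniform among words with the same product [25].

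By Hoeffding's inequality, the average of $R'$ over $\mathrm{poly}(n)$ independent trials decides the language with exponentially small error. A union bound fixes one choice of randomness that works for all inputs of the given length. Each $t_i$ in each trial is then a function of one input bit.

*Evaluation.* Iterated sums and products of numbers with polynomially many bits are in $\mathsf{TC}^0$ [27]. Range reduction and truncated series then give softplus, sine, cosine and the capped exponential to polynomially many bits. Each of the boundedly many layers amplifies rounding errors by at most $2^{\mathrm{poly}(n)}$.

The logarithms of the normalization and of the entries of $\varphi$ can be hard-wired, and $R'$ is a $(4/\delta)$-Lipschitz function of $\ln R$. So $R'$, its average and the final comparison are computable to the required accuracy in $\mathsf{TC}^0$. ∎

### 4. Proof of Part (iii)

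On four qubits, let $|\bar0\rangle$ be the product of singlets on the pairs $(1,2)$ and $(3,4)$. Let $|\bar1\rangle$ be the orthogonal state of total spin zero. In either state, measurements along axes $\mathbf n_i$ and $\mathbf n_j$ have correlation $c_{ij}\,\mathbf n_i\cdot\mathbf n_j$.

- For $|\bar0\rangle$, $c_{ij}=-1$ on these two pairs and $c_{ij}=0$ on the others.
- For $|\bar1\rangle$, the corresponding values are $1/3$ and $-2/3$.

Among four axes in $\mathbb R^3$, some two are not orthogonal. So the two states have different outcome distributions in every product basis. By compactness, $\sum_t|\langle t|\bar0\rangle\langle t|\bar1\rangle|\le\tau$ in all product bases, for an absolute constant $\tau<1$.

Write each symbol of $\Xi$ with six bits, and encode each bit by $k=\lceil c_1\ln n\rceil$ copies of $|\bar0\rangle$ or $|\bar1\rangle$. The resulting state has $N=24k(n+2)$ qubits and bond dimension at most $3\cdot60\cdot4$.

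Now fix any product basis. Assign each basis state of a block to a codeword that has the largest modulus there. In each codeword, keep only its assigned entries of modulus at least $2^{-n}$. The discarded squared norm is at most $60\tau^k+2^{24k}4^{-n}$. This is at most $n^{-10}$ for a large constant $c_1$ and large $n$.

After normalization we obtain vectors $\varphi_{i,x_i}$ as in Sec. E.3. Each encoding isometry has changed by $O(n^{-5})$ in operator norm, so the state is within $O(n^{-4})$ of $\tilde\Xi$. A network with fidelity $1/N$ therefore has overlap at least $N^{-1/2}-O(n^{-4})$ with $\tilde\Xi$, and Sec. E.3 applies. ∎
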